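# Shift Detection in Graph-Relational Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-relational domain adaptation (GRDA) trains an encoder against a discriminator that predicts whether two encodings come from adjacent domains. Its optimum admits non-uniform alignment, but the known examples make one encoding distribution a mixture of others. We ask about a simpler kind of misalignment: does the graph discriminator notice when each domain's encodings are shifted by a vector?

For a graph with $N$ nodes and $M$ edges there are two cases. Either some shift is invisible, which requires an integer $b\ge2$ with $b\mid N$ and $b^2\mid M$, or the least visible shift of size $\delta$ lowers the optimal discriminator loss by $\Theta(\delta^{2\kappa})$ for an integer graph invariant $\kappa$. In the second case we prove $\kappa\le4\sqrt M$, show that this is sharp up to an additive constant, and determine $\kappa$ up to constant factors on all bounded-degree graphs without isolated nodes. The exponent $2\kappa$ is $4$ on a star and $8$ on a chain. Closing the chain into a cycle raises it to $8\sqrt N+O(1)$ if $N$ is squarefree, and makes some shifts invisible otherwise.

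## 1 Introduction

A predictor trained in one domain can fail in another when the data distributions differ. Adversarial domain adaptation (DA) responds by learning encodings whose distribution is the same in every domain (Ganin et al., 2016). This *uniform alignment* ignores relations among domains. Xu et al. (2022) therefore place the domains on a graph and ask the discriminator to reconstruct its edges. They show that their method, GRDA, relaxes uniform alignment on stars and chains. They also propose to judge training by whether the discriminator loss reaches its theoretical optimum.

On a star, the relaxation allows the center's encoding distribution to be the average of the other distributions. An average of distinct Gaussians is never Gaussian, however, so Gaussian encodings cannot use this freedom. It is thus unclear how GRDA treats the simplest use that its encoder can make of the domain index, which is to add a domain-dependent bias. We ask:

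> *For which domain graphs does the graph discriminator detect every domain-dependent shift, and how little can such a shift change its loss?*

For a discriminator that classifies the domain index, a small Gaussian shift of size $\delta$ changes the loss by order $\delta^2$. For the graph discriminator, the answer depends on the arithmetic and the degree sequence of the graph. We make three contributions:

- We characterize the graphs on which a non-uniform shift can be optimal. No tree is among them. On every tree, an optimal encoder with shifted or Gaussian encodings is uniformly aligned.
- For all other graphs, we identify the exact exponent of the loss and bound it by $\min\{4r,8\sqrt M\}$, where $r$ is read off the degree sequence. Complete bipartite graphs attain the first term, and cycles attain the second up to an additive constant.
- On bounded-degree graphs, we determine up to constant factors how many digits of the loss are needed to rule out a shift. The same invariant gives the number of samples per domain that the discriminator needs to force uniform alignment of *arbitrary* encodings.

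## 2 Related Work

**Adversarial Domain Adaptation with Structured Domains.** Wang et al. (2020) study domains with a continuous index, and Xu et al. (2023) infer such indices from data. Liu et al. (2023) consider taxonomies and show that weighted pairwise discriminators always yield uniform alignment. Closest to this paper is Xu et al. (2022), who give the optimality condition for GRDA and specialize it to cliques, stars and chains. These analyses concern exact optima over unrestricted encoding distributions. In contrast, we determine what the condition means for shifted encodings and how stable it is.

**Mixtures and Moments.** The link between identifiability and linear independence is due to Yakowitz & Spragins (1968). Estimation rates for mixtures depend on how many moments can be matched (Ho & Nguyen, 2016; Heinrich & Kahn, 2018; Wu & Yang, 2020), and our passage between moments and divergences follows this line of work. Vandermeulen & Scott (2019) show that $2N-1$ samples per group identify a mixture of $N$ arbitrary distributions. Arguments that ignore the graph give a bound of order $N$ for our invariant too. Here, however, both mixing measures come from one labeling of a graph, and we show that this changes the answer.

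**Cubature and Graph Colorings.** Our general bound begins with the classical dimension argument for cubature formulas (Stroud, 1971). Our cycle construction starts from the Chebyshev cubature of Morrow & Patterson (1978); see Y. Xu (2017) for a survey. It also needs an equal-weight quadrature, a subject reviewed by Gilboa & Peled (2015). We give a direct construction for the measures with atoms that arise here. Balanced and harmonious colorings (Bailey, 2005; Edwards, 1997) control how often each pair of colors occurs on an edge, and Euler circuits are a standard tool for them. Such colorings are constrained by divisibility, whereas our labelings match finitely many moments and exist for every $N$.

## 3 Method

We first fix the game and then introduce the graph invariants used to analyze it.

### 3.1 Problem Setting and Notation

The domain graph $G$ is a simple graph on $[N]$ with adjacency matrix $A$, $M\ge1$ edges, degrees $d_i$ and average degree $\bar d=2M/N$. An encoder $E$ induces an encoding distribution $p_i$ in domain $i$. Draw $u,u'$ independently and uniformly from $[N]$, and then draw $e\sim p_u$ and $e'\sim p_{u'}$ independently. The discriminator predicts $A_{uu'}$ from $(e,e')$ with cross-entropy loss $L_d(D,E)$.

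As in the theory of Xu et al. (2022), the discriminator has enough capacity to output $\mathbb E[A_{uu'}\mid e,e']$. Let $\rho=2M/N^2$ and let $H$ be the binary entropy, with natural logarithms. The **gap** of $E$ is
$$\Gamma(E)=H(\rho)-\inf_D L_d(D,E)\ge0 .$$
The encoder is *optimal* if $\Gamma(E)=0$, and *uniformly aligned* if $p_1=\dots=p_N$.

A **shift encoder** has $e=\xi+\theta_u$. Here $\theta_1,\dots,\theta_N$ are vectors in any finite dimension, and $\xi$ is independent of $u$ with $\operatorname{Cov}(\xi)\preceq I$. The law of $\xi$ is otherwise arbitrary. The *spread* of the encoder is $\max_{i,j}\|\theta_i-\theta_j\|_2$. Our object of study is
$$\gamma_G(\delta)=\inf\{\Gamma(E): E\text{ is a shift encoder of spread at least }\delta\}.$$

### 3.2 Balanced Sets and Hidden Labelings

**Overview.** The discriminator compares a random edge with a random pair of nodes. The difference of these two distributions is the matrix
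$$B_{ij}=\frac{A_{ij}}{2M}-\frac1{N^2},\qquad\text{which satisfies}\quad\sum_{i,j}B_{ij}=0,\quad\sum_{i,j}|B_{ij}|\le2 .$$

**Balanced Sets.** A nonempty proper subset $S\subset[N]$ is *balanced* if $\mathbf 1_S^\top B\mathbf 1=\mathbf 1_S^\top B\mathbf 1_S=0$. Equivalently, the nodes of $S$ have average degree $\bar d$ in $G$, and $S$ contains exactly $M|S|^2/N^2$ edges.

**Hidden Labelings.** For $\theta\in\mathbb R^N$ and a polynomial $f(X,Y)$, put
$$\Lambda_\theta(f)=\sum_{i,j}B_{ij}f(\theta_i,\theta_j).$$
We call $\theta$ *$k$-hidden* if $\Lambda_\theta(f)=0$ for all $f$ of total degree at most $k$. Affine changes of the labels preserve this property. The **detection order** $\kappa=\kappa(G)$ is the least $k$ such that every $k$-hidden labeling is constant, or $\infty$ if there is no such $k$.

**Degree Parameter.** Let
$$r=\min\big\{\,|\{i:d_i\le\bar d\}|,\ |\{i:d_i\ge\bar d\}|\,\big\}.$$
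Thus $r=1$ for a star with $N\ge3$, $r=2$ for a chain with $N\ge4$, and $r=N$ for a regular graph.

## 4 Theory

We state the results for general domain graphs first and then work out specific families. **Proofs are given in Appendix A.**

### 4.1 Analysis for Shifted Encodings

Let $P=\frac1{2M}\sum_{i,j}A_{ij}\,p_i\otimes p_j$ and $Q=\frac1{N^2}\sum_{i,j}p_i\otimes p_j$. The first lemma is a quantitative form of the optimality condition of Xu et al. (2022).

**Lemma 4.1 (Bounds on the Gap).** *Every encoder satisfies*
$$\frac\rho2\|P-Q\|_1^2\le\Gamma(E)\le\frac{\rho}{1-\rho}\,\chi^2(P\|Q).$$
*In particular, $E$ is optimal if and only if $\sum_{i,j}B_{ij}\,p_i\otimes p_j=0$.*

**Theorem 4.1 (Global Optimum for Shifted Encodings).** *An optimal shift encoder that is not uniformly aligned exists if and only if $G$ has a balanced set. The same holds for encoders whose $p_i$ are nondegenerate Gaussians with arbitrary means and covariances. If $G$ has a balanced set, then $\gamma_G\equiv0$, $\kappa=\infty$, and some integer $b\ge2$ satisfies $b\mid N$ and $b^2\mid M$.*

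Hence GRDA forces uniform alignment of such encodings whenever $M$ is squarefree or coprime to $N$. The next theorem makes this conclusion quantitative for shifts.

**Theorem 4.2 (Detection on General Domain Graphs).** *Suppose $G$ has no balanced set, and let $t=\min\{r,\lfloor2\sqrt M\rfloor\}$. Then $\kappa\le2t$. Moreover, for an absolute constant $C$ and all $0<\delta\le1$,*
$$\gamma_G(\delta)\ge N^{-47}\Big(\frac{\delta}{Ct^2}\Big)^{4t}.$$

**Theorem 4.3 (Exact Exponent).** *Suppose $G$ has no balanced set. There is $c_G>0$ such that, for $0<\delta\le1$,*
$$c_G\,\delta^{2\kappa}\le\gamma_G(\delta)\le\frac{4\rho}{1-\rho}\,e^{3\delta^2}\,\frac{(2\delta^2)^\kappa}{\kappa!}.$$
*The upper bound holds for every $\delta>0$ and is witnessed by one-dimensional Gaussian encodings of unit variance.*

On graphs of bounded degree, Theorem 4.2 has the right order for every single graph.

**Theorem 4.4 (Bounded-Degree Graphs).** *Suppose all degrees lie in $[1,\Delta]$ and $G$ has no balanced set. Let $k_G=\min\{r,\sqrt N\}$. Then*
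$$\frac{k_G}{4800\,\Delta^9}\le\kappa\le3\sqrt\Delta\,k_G .$$
*For all $0<\delta\le1$, with implied constants depending only on $\Delta$,*
$$\log\frac1{\gamma_G(\delta)}=\Theta\Big(\log N+k_G\log\frac{2k_G}{\delta}\Big).$$

The last display is the order of the number of digits to which the loss must agree with $H(\rho)$ before a shift of size $\delta$ is excluded.

The invariant $\kappa$ also has a meaning outside the shift model. Give the discriminator $n$ independent encodings from each of its two domains, so that $p_i$ is replaced by $p_i^{\otimes n}$. Let $n^*(G)$ be the least $n$ for which every optimal encoder is uniformly aligned.

**Corollary 4.1 (Several Samples per Domain).** *For every $G$, with no restriction on the encodings, $\kappa/2\le n^*(G)\le\kappa$. In particular, $n^*(G)$ is finite if and only if $G$ has no balanced set.*

### 4.2 Implication for Specific Domain Graphs

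**Cliques and Star Graphs.** These graphs detect shifts at a low order. Stars belong to a family on which the bound $\kappa\le2r$ is exact.

**Corollary 4.2 (Cliques and Complete Bipartite Graphs).** *Every clique has $\kappa=2$. If $a<b$ are coprime, then $\kappa(K_{a,b})=2a=2r$. Thus $\gamma_G(\delta)=\Theta(\delta^4)$ on each clique and each star.*

**Chain Graphs.** The two endpoints of a chain keep its exponent bounded at every length.

**Corollary 4.3 (Chain Graphs).** *A chain with $N\ge6$ nodes has $\kappa=4$, so $\gamma_G(\delta)=\Theta(\delta^8)$.*

**Trees.** In a general tree of bounded degree, the number of leaves takes over this role.

**Corollary 4.4 (Trees).** *A tree with $N\ge3$ nodes, $\ell$ leaves and degrees at most $\Delta$ has $\kappa=\Theta_\Delta(\min\{\ell,\sqrt N\})$.*

**Cycles.** Periodic domains, such as viewpoints or months, form a cycle. This graph differs from a chain by one edge.

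**Theorem 4.5 (Cycles).** *The cycle $C_N$ has a balanced set if and only if $N$ is not squarefree. If $N$ is squarefree, then*
$$4\sqrt N-128\le\kappa(C_N)\le4\sqrt N .$$

So the bound $\kappa\le4\sqrt M$ is sharp up to an additive constant. Counting parameters would predict half of this value, since being $k$-hidden imposes about $k^2/4$ equations on $N$ labels.

Large shifts can also be nearly invisible. Theorems 4.3 and 4.5 give, on every sufficiently long cycle, unit-variance Gaussian encodings with spread $\frac12N^{1/4}$ and gap at most $e^{-3\sqrt N}$. This holds even for squarefree $N$, where every exactly optimal Gaussian encoder is uniformly aligned.

## 5 Conclusion

We have determined when the graph discriminator detects domain-dependent shifts. Exact detection is decided by balanced sets, and its strength is decided by the detection order $\kappa$. On bounded-degree graphs without a balanced set or isolated nodes, $\kappa$ has order $\min\{r,\sqrt N\}$.

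The analysis concerns the population loss with equally weighted domains, and makes no claim about target accuracy. Our upper bounds on the gap persist for restricted discriminators, including inner-product ones, while the lower bounds use full capacity. The right dependence on $\Delta$ and the order of $\kappa$ on dense random graphs remain open.

## A Proof

### Lemma 4.1 (Bounds on the Gap)

*Proof.* The optimal loss is the conditional entropy of $A_{uu'}$ given $(e,e')$, so $\Gamma$ is their mutual information. The law of $(e,e')$ given $A_{uu'}=1$ is $P$. Let $P_0$ be its law given $A_{uu'}=0$. Then $Q=\rho P+(1-\rho)P_0$ and
$$\Gamma=\rho\,\mathrm{KL}(P\|Q)+(1-\rho)\,\mathrm{KL}(P_0\|Q).$$
Pinsker's inequality gives the lower bound. The upper bound follows from $\mathrm{KL}\le\chi^2$ and $P_0-Q=-\frac\rho{1-\rho}(P-Q)$. ∎

### Theorem 4.1 (Global Optimum for Shifted Encodings)

*Proof.* Distinct translates of a probability measure are linearly independent. Indeed, its characteristic function is nonzero near the origin, and distinct exponentials $s\mapsto e^{\mathrm i\langle s,\theta\rangle}$ are independent on every nonempty open set. Distinct nondegenerate Gaussians are also linearly independent (Yakowitz & Spragins, 1968).

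Let $q_1,\dots,q_c$ be the distinct laws among the $p_i$, and let $S_a=\{i:p_i=q_a\}$. Then
$$P-Q=\sum_{a,b}(\mathbf 1_{S_a}^\top B\mathbf 1_{S_b})\,q_a\otimes q_b .$$
The products $q_a\otimes q_b$ are linearly independent, so at an optimum all coefficients vanish. If $c\ge2$, then $S_1$ is balanced.

Conversely, let $S$ be balanced and let $q,q'$ be any two laws. Substituting $p_i=q'+\mathbf 1_S(i)(q-q')$ gives $P=Q$. This provides non-uniform optima in both classes, including shifts of every spread. The same expansion shows that $\mathbf 1_S$ is $k$-hidden for all $k$.

Finally, write $|S|/N=a/b$ in lowest terms. Then $b\ge2$ and $b\mid N$. Since $Ma^2/b^2$ is an integer, $b^2\mid M$. ∎

### Theorem 4.2 (Detection on General Domain Graphs)

Call $x\in\mathbb R^N$ *normalized* if $\min_ix_i=0$ and $\max_ix_i=1$. For such $x$, put
$$\eta_k(x)=\max_{a+b\le k}|\Lambda_x(X^aY^b)|\le1 .$$
For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and $|\Lambda_x(f)|\le\eta_k(x)\|f\|$ when $\deg f\le k$.

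**Lemma A.1 (A Moment Must Differ).** *Under the assumptions of Theorem 4.2, every normalized $x$ satisfies $\eta_{2t}(x)\ge N^{-22}e^{-44t}$.*

*Proof.* Write $\eta=\eta_{2t}(x)$ and $\varepsilon=N^{3/2}\eta^{1/4}\ge\eta$.

*Step 1: there is a real polynomial $h$ with $\deg h\le t$, $\|h\|=1$ and $|h(x_i)|\le\varepsilon$ for all $i$.*

Suppose $t=r$, and let $U$ be the set of size $r$ in the definition of $r$. Take $h$ proportional to $\prod_{i\in U}(X-x_i)$ with $\|h\|=1$. Then
$$\eta\ge|\Lambda_x(h(X)^2)|=\Big|\sum_{i\notin U}\frac{d_i-\bar d}{2M}\,h(x_i)^2\Big| .$$
The coefficients in this sum share one sign and have absolute value at least $1/(2MN)\ge N^{-3}$. Hence $h(x_i)^2\le N^3\eta\le\varepsilon^2$ for all $i$.

Otherwise $t=\lfloor2\sqrt M\rfloor$, so $(t+1)(t+2)/2>2M$. Some nonzero real $f(X,Y)$ of total degree at most $t$ therefore vanishes at all points $(x_i,x_j)$ with $A_{ij}=1$. Scale its coefficient vector $\mathbf f$ to Euclidean norm one, so that $\|f\|\le t+1$. Let $V=(\frac1N\sum_ix_i^{a+b})_{0\le a,b\le t}$, which is positive semidefinite. Then
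$$\lambda_{\min}(V)^2\le\mathbf f^\top(V\otimes V)\mathbf f=\frac1{N^2}\sum_{i,j}f(x_i,x_j)^2=-\Lambda_x(f^2)\le(t+1)^2\eta .$$
A unit eigenvector for $\lambda_{\min}(V)$ gives a polynomial $h$ with $\|h\|\ge1$ and $h(x_i)^2\le N(t+1)\sqrt\eta$. This is at most $\varepsilon^2$, because $t\le N$ and $N\ge2$. Now divide $h$ by $\|h\|$.

*Step 2: for some $R\in[\frac14,\frac34]$, we have $|h|\ge\tau:=33^{-t}$ on the circle $|z|=R$.*

This is a minimum-modulus estimate of Cartan type. Let $\zeta_l$ be the zeros of $h$. Since $\|h\|=1$, the leading coefficient has modulus at least $\prod_l(1+|\zeta_l|)^{-1}$. On the circle, therefore,
$$|h(z)|\ge\prod_l\frac{|R-|\zeta_l||}{1+|\zeta_l|}.$$
Take $R$ uniform in $[\frac14,\frac34]$. For every real $a$, the mean of $\log|R-a|$ is at least $-\log(4e)$, its value at $a=\frac12$. So a factor with $|\zeta_l|\le2$ has mean logarithm at least $-\log(12e)>-\log33$. A factor with $|\zeta_l|>2$ is at least $5/12$. There are at most $t$ factors, so a suitable $R$ exists.

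*Step 3: rounding to a set.* We claim that
$$N^{-4}\le45\,\varepsilon/\tau^2. \tag{1}$$
This is clear if $\varepsilon':=6\varepsilon/\tau^2$ exceeds $1$, so assume $\varepsilon'\le1$. For $|z|=R$, let $g_z(X)=(h(z)-h(X))/(z-X)$. This polynomial has degree less than $t$, and $\|g_z\|\le1/(1-R)\le4$. It follows that
$$\tau/2\le|h(z)-h(x_i)|\le4|z-x_i| .$$
Define
$$q(X)=\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{g_z(X)}{h(z)}\,dz,\qquad S=\{i:x_i<R\}.$$
Then $\deg q<t$ and $\|q\|\le3/\tau$. Cauchy's formula gives
$$|q(x_i)-\mathbf 1_S(i)|=\Big|\frac{h(x_i)}{2\pi\mathrm i}\oint_{|z|=R}\frac{dz}{(z-x_i)h(z)}\Big|\le\varepsilon' .$$
Comparison with $\Lambda_x(q(X)q(Y))$ and $\Lambda_x(q(X))$ now yields
$$|\mathbf 1_S^\top B\mathbf 1_S|\le9\eta/\tau^2+6\varepsilon',\qquad|\mathbf 1_S^\top B\mathbf 1|\le3\eta/\tau+2\varepsilon' .$$
Both right sides are at most $45\varepsilon/\tau^2$. Both left sides are integer multiples of $1/(2MN^2)\ge N^{-4}$. They are not both zero, because $S$ is nonempty and proper and $G$ has no balanced set. This proves (1).

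Taking fourth powers in (1) gives $\eta\ge N^{-22}45^{-4}33^{-8t}\ge N^{-22}e^{-44t}$. ∎

**Lemma A.2 (From Moments to the Gap).** *Suppose $\eta_k(x)\ge\eta>0$ for all normalized $x$. Let $K=\lceil\max\{4k,220,\log(1/\eta)\}\rceil$. Then, for $0<\delta\le1$,*
$$\gamma_G(\delta)\ge\frac{\rho\,\eta^2}{128}\Big(\frac\delta{K^2}\Big)^{2k}.$$

*Proof.* Take a shift encoder of spread at least $\delta$, and project its encodings onto the direction joining a farthest pair of shifts. The projected shifts are $c+\delta'x_i$, with $x$ normalized and $\delta'\ge\delta$. The projected noise has variance at most one, so its characteristic function has modulus at least $\frac12$ on $[-1,1]$. Evaluating the Fourier transform of the projection of $P-Q$ at $(s,s')/\delta'$ gives
$$\|P-Q\|_1\ge\tfrac14\sup|F|,\qquad F(s,s')=\sum_{i,j}B_{ij}e^{\mathrm i(sx_i+s'x_j)},$$
where all suprema are over $[-\delta,\delta]^2$.

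Let $F_K$ be the Taylor polynomial of $F$ at the origin of total degree $K$. One of its partial derivatives of order at most $k$ has modulus at least $\eta$ at the origin. Markov's inequality states that $\sup|g'|\le(K^2/\delta)\sup|g|$ on $[-\delta,\delta]$ for polynomials $g$ of degree at most $K$. Repeated application gives $\sup|F_K|\ge\eta(\delta/K^2)^k$.

On the other hand, $K!\ge(K/e)^K$ and $\sqrt K\ge2e^2$ imply
$$\sup|F-F_K|\le\frac{2(2\delta)^{K+1}}{(K+1)!}\le\frac{\delta^k}2K^{-K/2}e^{-K}\le\frac\eta2\Big(\frac\delta{K^2}\Big)^k .$$
Thus $\|P-Q\|_1\ge\frac\eta8(\delta/K^2)^k$, and Lemma 4.1 finishes the proof. ∎

*Proof of Theorem 4.2.* Every nonconstant labeling can be normalized, so Lemma A.1 gives $\kappa\le2t$. Apply Lemma A.2 with $k=2t$ and $\eta=N^{-22}e^{-44t}$. Then
$$K\le221t+22\log N\le221t\,N^{1/(10t)},$$
so $K^{8t}\le N(221t)^{8t}$. Since $\rho\ge2/N^2$, we obtain
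$$\gamma_G(\delta)\ge\tfrac1{64}N^{-47}e^{-88t}(221t)^{-8t}\delta^{4t},$$
which has the stated form. ∎

### Theorem 4.3 (Exact Exponent)

*Proof.* The function $\eta_\kappa$ is continuous and positive on the compact set of normalized labelings. Lemma A.2 therefore gives the lower bound.

For the upper bound we use the usual moment-matching computation (see Wu & Yang, 2020). Choose a nonconstant $(\kappa-1)$-hidden labeling $\theta$ with mean zero and spread $\delta$, so that $|\theta_i|\le\delta$. Let $p_i=\mathcal N(\theta_i,1)$. Its density relative to $\mathcal N(0,1)$ is $\ell_i(y)=e^{\theta_iy-\theta_i^2/2}$. Jensen's inequality gives $\frac1N\sum_i\ell_i\ge e^{-\delta^2/2}$, and the mean of $\ell_i\ell_j$ under $\mathcal N(0,1)$ is $e^{\theta_i\theta_j}$. Therefore
$$\chi^2(P\|Q)\le e^{\delta^2}\sum_{i,j,i',j'}B_{ij}B_{i'j'}\exp(\theta_i\theta_{i'}+\theta_j\theta_{j'}).$$
Expand the exponential. The terms of order less than $\kappa$ vanish upon summing over $i,j$. The remaining terms of the sum total at most $4e^{2\delta^2}(2\delta^2)^\kappa/\kappa!$. Now apply Lemma 4.1. ∎

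### Theorem 4.4 (Bounded-Degree Graphs)

We first set up notation that is also used for cycles. Write $[x]$ for the unit mass at $x$, identify a multiset with its counting measure, and put $\mu(f)=\int f\,d\mu$. For a fixed integer $m\ge1$, write $\mu\equiv\mu'$ if two signed measures, on the line or on the plane, agree on all polynomials of total degree less than $4m$.

Let $T_j$ be the Chebyshev polynomials, and let $\nu$ be the arcsine probability measure on $[-1,1]$. Thus $\nu(T_j)=0$ for $j\ge1$. Define
$$O_m=\tfrac12\sum_{z^{2m}=-1}[\operatorname{Re}z],\qquad L_m=\tfrac12\sum_{z^{2m}=1}[\operatorname{Re}z].$$
The measure $O_m$ is the set of the $m$ zeros of $T_m$. Since $T_j(\operatorname{Re}z)=\operatorname{Re}z^j$ on the unit circle,
$$O_m(T_j)=L_m(T_j)=0\ \text{ if }2m\nmid j,\qquad O_m(T_{2ml})=(-1)^lm,\qquad L_m(T_{2ml})=m. \tag{2}$$
In particular, $O_m/m$ agrees with $\nu$ up to degree $2m-1$.

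The next lemma replaces real masses by whole numbers of nodes. It is what frees our constructions from divisibility conditions.

**Lemma A.3 (Quadrature with Unit Weights).** *Let $\mu=\lambda\nu+cO_m+\alpha[1]+\beta[-1]$, where $\lambda\ge15m$, $|c|\le1$ and $\alpha,\beta\ge0$. If the total mass $n$ of $\mu$ is an integer, then $\mu\equiv Z$ for some multiset $Z$ of $n$ points in $[-1,1]$.*

*Proof.* By setting aside copies of $\pm1$, we may assume $\alpha,\beta<1$. We still have $n\ge14m$.

Let $h_\alpha$ be the Taylor polynomial of $(1-z)^\alpha$ of degree $4m-1$. It has no zeros in the closed unit disk. This is clear for $\alpha=0$. For $0<\alpha<1$ it holds because the nonconstant coefficients of the full series are all negative and sum to $-1$. Hence the real polynomial
$$h(z)=h_\alpha(z)\,h_\beta(-z)\,\big(1+\tfrac c2z^{2m}\big)$$
has no zeros in that disk, and $\deg h<10m$. For $1\le j<4m$, (2) gives $\mu(T_j)=\alpha+(-1)^j\beta-cm\mathbf 1_{j=2m}$. Therefore
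$$-\log h(z)=\sum_{j=1}^{4m-1}\mu(T_j)\frac{z^j}j+O(z^{4m}).$$

Put $g(z)=h(z)+z^nh(1/z)$. It has degree $n$, and $g=h+O(z^{4m})$. A classical argument shows that all its zeros lie on the unit circle. The function $z^nh(1/z)/h(z)$ is holomorphic on the closed disk, has modulus one on the circle, and vanishes at $0$. Its modulus is thus less than one inside, so $g$ has no zeros there. The identity $g(z)=z^ng(1/z)$ excludes zeros outside.

Hence $g(z)=\prod_{l=1}^n(1-e^{\mathrm i\phi_l}z)$ with real $\phi_l$. Comparing logarithms gives $\sum_le^{\mathrm ij\phi_l}=\mu(T_j)$ for $1\le j<4m$. Take $Z=\sum_l[\cos\phi_l]$. ∎

*Proof of Theorem 4.4.* Theorem 4.2 and $M\le\Delta N/2$ give $\kappa\le2t\le3\sqrt\Delta\,k_G$.

For the lower bound, put $m=\lfloor k_G/(4800\Delta^9)\rfloor$. If $m=0$, the bound follows from $\kappa\ge1$. Otherwise we construct a nonconstant $(4m-1)$-hidden labeling, which gives $\kappa\ge4m\ge m+1$.

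*Step 1: weights for the degree classes.* Let $n_d$ be the number of nodes of degree $d$. For some degrees $d',d''$, at least $M/\Delta^2$ edges join a node of degree $d'$ to a node of degree $d''$. Since $M\ge N/2$,
$$n_{d'},\,n_{d''}\ge M/\Delta^3\ge r/(2\Delta^3).$$
We find a set $\mathcal D$ of degrees containing $d'$ and $d''$, and reals $z_d$ for $d\in\mathcal D$, such that
$$n_d\ge\frac r{4\Delta^5},\qquad\frac{n_d}2\le z_d\le2n_d,\qquad\sum_{d\in\mathcal D}z_d=N,\qquad\sum_{d\in\mathcal D}d\,z_d=2M. \tag{3}$$

Call $d$ *common* if $n_d\ge r/(2\Delta^3)$. By the definition of $r$, some common degree is at most $\bar d$ and some common degree is at least $\bar d$. If only one degree is common, then it equals $\bar d=d'=d''$ and accounts for at least $N/2$ nodes. In that case take $\mathcal D=\{\bar d\}$ and $z_{\bar d}=N$.

Otherwise fix common degrees $a<b$. Let $\mathcal D=\{d:n_d\ge r/(4\Delta^5)\}$, and start from $z_d=n_d$. For each node $i$ with $d_i\notin\mathcal D$, add $\frac{b-d_i}{b-a}$ to $z_a$ and $\frac{d_i-a}{b-a}$ to $z_b$. This produces the two sums in (3). There are at most $r/(4\Delta^4)$ such nodes, so $z_a$ and $z_b$ change by at most $r/(4\Delta^3)\le\frac12\min\{n_a,n_b\}$. Thus (3) holds.

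*Step 2: choosing the nodes.* Put
$$s=\Big\lfloor\frac{\sqrt M}{10\Delta^4}\Big\rfloor\ge2m,\qquad\varepsilon=\frac s{\sqrt M}\in\Big[\frac1{20\Delta^4},\frac1{10\Delta^4}\Big],\qquad\lambda_d=\varepsilon z_d-s^2(\mathbf 1_{d=d'}+\mathbf 1_{d=d''}).$$
For $d\in\{d',d''\}$ we have $2s^2=2\varepsilon^2M\le2\varepsilon^2\Delta^3n_d\le\varepsilon n_d/5$. Hence, for all $d\in\mathcal D$,
$$\lambda_d\ge\frac{\varepsilon n_d}4\ge\frac r{320\Delta^9}\ge15m,\qquad\lceil\lambda_d\rceil\le3\varepsilon n_d .$$

Choose sets $U_d$ of $\lceil\lambda_d\rceil$ nodes of degree $d$ whose union is independent. This can be done greedily in increasing order of $n_d$. While degree $d$ is being treated, at most $(\Delta+1)\Delta\cdot3\varepsilon n_d<n_d$ nodes are excluded.

Next choose, one at a time, $s^2$ edges with end degrees $d',d''$ and with no end equal or adjacent to a previously chosen node. At most $3\varepsilon N+2s^2\le4\varepsilon N$ nodes are ever chosen, and each excludes at most $\Delta^2$ edges. The choice is possible because $4\varepsilon\Delta^2N<M/\Delta^2$. These $s^2$ edges are the only edges between chosen nodes.

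*Step 3: the labels.* Label the chosen edges with the $s^2$ ordered pairs of zeros of $T_s$, placing the first entry at an end of degree $d'$. By Lemma A.3, we can label $U_d$ with a multiset equivalent to $\lambda_d\nu+(\lceil\lambda_d\rceil-\lambda_d)[1]$. Give all other nodes the label $1$. The resulting labeling $\theta$ is nonconstant.

Let $f,g$ be polynomials of degree less than $4m\le2s$ with $f(1)=g(1)=0$. The sum of $f(\theta_i)$ over the nodes of degree $d$ is $\varepsilon z_d\nu(f)$ for $d\in\mathcal D$, and zero otherwise. By (3),
$$\frac1N\sum_if(\theta_i)=\frac1{2M}\sum_id_if(\theta_i)=\varepsilon\nu(f).$$
Only the chosen edges contribute to the next sum:
$$\frac1{2M}\sum_{i,j}A_{ij}f(\theta_i)g(\theta_j)=\frac{s^2}M\nu(f)\nu(g)=\varepsilon^2\nu(f)\nu(g).$$
So $\Lambda_\theta$ vanishes on $1$, $f(X)$, $g(Y)$ and $f(X)g(Y)$. The span of these polynomials contains every polynomial of total degree less than $4m$, as required.

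*Step 4: the estimate for $\gamma_G$.* The upper bound on $\log(1/\gamma_G)$ follows from Theorem 4.2, since $t=O_\Delta(k_G)$. For the lower bound, note that
$$\frac\rho{1-\rho}=\frac{\bar d}{N-\bar d}\le\frac{\Delta(\Delta+1)}N .$$
Theorem 4.3 and $\kappa!\ge(\kappa/e)^\kappa$ then give
$$\log\frac1{\gamma_G(\delta)}\ge\log N+\kappa\log\frac{\kappa}{2e\delta^2}-O_\Delta(1)\ge\log N+\frac\kappa2\log\frac{2\kappa}\delta-O_\Delta(1).$$
Since $\gamma_G\le\log2<1$, the left side is bounded below by a positive constant, so the additive term can be absorbed into a constant factor. Finally, substitute $\kappa=\Theta_\Delta(k_G)$. ∎

### Corollary 4.1 (Several Samples per Domain)

*Proof.* By Lemma 4.1, optimality means $\sum_{i,j}B_{ij}\,p_i^{\otimes n}\otimes p_j^{\otimes n}=0$.

Suppose this holds with $n\ge\kappa$. Fix a measurable set $W$ and put $\theta_i=p_i(W)$. For $a,b\le n$, consider the event that the first $a$ encodings from the first domain and the first $b$ from the second all lie in $W$. Evaluating the identity on this event gives $\Lambda_\theta(X^aY^b)=0$. Hence $\theta$ is constant. Since $W$ was arbitrary, the encoder is uniformly aligned.

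If $2n<\kappa$, take a nonconstant $2n$-hidden $\theta\in[0,1]^N$ and let $p_i=\mathrm{Bernoulli}(\theta_i)$. Every outcome under $p_i^{\otimes n}\otimes p_j^{\otimes n}$ has a probability that is a polynomial of degree $2n$ in $(\theta_i,\theta_j)$. This encoder is therefore optimal, and it is not uniformly aligned.

The last assertion follows from Theorems 4.1 and 4.2. ∎

### Corollary 4.2 (Cliques and Complete Bipartite Graphs)

*Proof.* On a clique $B\mathbf 1=0$, so every labeling is $1$-hidden. Also $\Lambda_\theta(XY)=-\operatorname{Var}(\theta_u)/(N-1)$, which vanishes only for constant $\theta$. Hence $\kappa=2$.

For $K_{a,b}$, the numbers $N=a+b$ and $M=ab$ are coprime, and $r=a$. Theorems 4.1 and 4.2 give $\kappa\le2a$. Label the two sides by $O_a$ and $O_b$. The empirical distribution of each side agrees with $\nu$ up to degree $2a-1$. So the labels of a random edge and the labels of a random pair both agree with $\nu\otimes\nu$ up to that degree. This nonconstant labeling is $(2a-1)$-hidden. ∎

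### Corollary 4.3 (Chain Graphs)

*Proof.* Since $M=N-1$ and $r=2$, Theorems 4.1 and 4.2 give $\kappa\le4$.

Consider the labelings with $\theta_1=1$, $\theta_{N+1-i}=-\theta_i$ and $\sum_i\theta_i^2=N$. They form a sphere of dimension $\lfloor N/2\rfloor-2\ge1$, which is connected. By reflection, $\Lambda_\theta$ vanishes on all monomials of odd total degree. In degree two,
$$\Lambda_\theta(X^2)=\Lambda_\theta(Y^2)=\frac{2N-2}{2N-2}-1=0,\qquad\Lambda_\theta(XY)=\frac1{N-1}\sum_{i<N}\theta_i\theta_{i+1}.$$
Setting $\theta_3=\dots=\theta_{N-2}=0$ and $\theta_2=\pm\sqrt{(N-2)/2}$ gives the last sum both signs. It therefore vanishes somewhere on the sphere, and that labeling is nonconstant and $3$-hidden. ∎

### Corollary 4.4 (Trees)

*Proof.* A tree has no balanced set, since $M=N-1$ is coprime to $N$. As $1<\bar d<2$, we have $r=\min\{\ell,N-\ell\}$. Every leaf has a non-leaf neighbor, so $\ell/\Delta\le r\le\ell$. Apply Theorem 4.4. ∎

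### Theorem 4.5 (Cycles)

*Proof.* Here $M=N$. Suppose $b^2\mid N$ with $b\ge2$, and put $j=N/b-N/b^2$. Since $1\le j\le N/b\le N/2$, we can choose $N/b$ nodes that form exactly $j$ maximal arcs. This set contains $N/b^2$ edges, so it is balanced. If $N$ is squarefree, Theorem 4.1 excludes balanced sets and Theorem 4.2 gives $\kappa\le4\sqrt N$.

For the lower bound we may assume $\sqrt N\ge32$. Write $\sqrt N=m+2a$, where $m\ge2$ is an even integer and $15\le a<16$. It suffices to construct a nonconstant $(4m-1)$-hidden labeling, because $4m>4\sqrt N-128$.

Write $\mu\odot\mu'=\mu\otimes\mu'+\mu'\otimes\mu$. The *edge measure* of a multigraph with real node labels is the sum of $[x]\odot[y]$ over its edges, where $x,y$ are the labels of the ends. Put
$$w=m\nu+a[1]+a[-1],$$
which has mass $\sqrt N$. We will build an Eulerian multigraph with $N$ edges whose edge measure is equivalent to $w\odot w$.

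*Step 1: the cubature identity.* We have
$$O_m\odot L_m\equiv m^2\,\nu\odot\nu. \tag{4}$$
To see this, test both sides on $T_j(X)T_l(Y)$ with $j+l<4m$. By (2), both vanish unless $(j,l)$ is $(0,0)$, $(2m,0)$ or $(0,2m)$. In the first case both equal $2m^2$. In the other two cases the left side is $m^2-m^2=0$, and the right side is also zero.

The measure $L_m$ has mass $\frac12$ at each of $\pm1$. The modified measure $L'=L_m+\frac12[1]-\frac12[-1]$ is a set of $m$ points, one of which is $1$.

*Step 2: the corrections.* Let $\sigma\in\{0,1\}$ be the parity of $N$. Define
$$\mu_+=ma\,\nu-\tfrac14O_m+\tfrac{a^2-\sigma}2[1]+\beta[-1],$$
$$\mu_-=ma\,\nu+\tfrac14O_m+(a^2-1-\beta)[1]+\tfrac{a^2}2[-1],$$
where $\beta\in[0,1)$ is chosen to make the mass of $\mu_+$ an integer. The two masses sum to $(N-m^2-2-\sigma)/2$, which is an integer because $m$ is even. Lemma A.3 therefore gives multisets $Z_+\equiv\mu_+$ and $Z_-\equiv\mu_-$.

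*Step 3: the multigraph.* Build it as follows.

1. Start from $K_{m,m}$, with its two sides labeled by $O_m$ and $L'$. Call the node with label $1$ $v_+$.
2. Add a node $v_-$ with label $-1$, joined to $v_+$ by two parallel edges.
3. Add $\sigma$ loops at $v_+$.
4. For each point of $Z_\pm$, add a node with that label, joined to $v_\pm$ by two parallel edges.

This multigraph is connected, all its degrees are even, and it has $m^2+2+\sigma+2|Z_+|+2|Z_-|=N$ edges. Its edge measure is equivalent to
$$O_m\odot L'+2\,[1]\odot[-1]+\sigma\,[1]\odot[1]+2\,[1]\odot\mu_++2\,[-1]\odot\mu_- .$$
Substitute the definitions of $L'$ and $\mu_\pm$. The terms $\frac12O_m\odot[\pm1]$ cancel, as do the terms involving $\beta$ and $\sigma$. With $J=[1]+[-1]$, what remains is
$$O_m\odot L_m+2ma\,\nu\odot J+a^2J\odot J .$$
By (4), this is equivalent to $w\odot w$.

*Step 4: the labeling.* Let $\theta_1,\dots,\theta_N$ be the labels met along an Euler circuit. This nonconstant labeling of $C_N$ has the same edge measure as the multigraph. With $\bar w=w/\sqrt N$, we get
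$$\frac1{2N}\sum_{i,j}A_{ij}\,[\theta_i]\otimes[\theta_j]\equiv\bar w\otimes\bar w .$$
The cycle is regular, so taking a marginal gives $\frac1N\sum_i[\theta_i]\equiv\bar w$. The labels of a random edge and the labels of a random pair thus have the same moments of total degree less than $4m$. Hence $\theta$ is $(4m-1)$-hidden. ∎
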